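# Multi-Source Multi-Sink Nash Flows over Time with Random Destinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-source multi-sink Nash flow over time, every flow particle is split among the sinks according to fixed demands. A road user, however, has one destination. We study what happens when users line up with individual destinations. In every network, the arrival times change by at most a constant times one plus the discrepancy of the line-up. On any bounded range of particles that meets finitely many phases, they change by at most a constant times the discrepancy. On such a range, $N$ independent random users per unit of flow thus cause an error of order at most $N^{-1/2}$. We describe the rescaled error in this regime and, for all networks, in the long run. Within a phase, every limit point is a possibly degenerate Brownian motion with oblique reflection in a cone that is read off from the thin flow with resetting. The limit is unique in law if the demands avoid finitely many hyperplanes, or if every node is a sink. In both cases this gives a functional central limit theorem.

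## 1 Introduction

Traffic forecasts say which share of the road users heads for which destination. They do not say in which order these users set out, and that order changes from day to day. Since selfish users react to the queues left by their predecessors, an irregularity early in the line can affect everyone who follows. We ask how large this effect is, and what it looks like, in the deterministic queuing model.

**Nash flows over time.** Koch and Skutella [11] showed that the derivatives of a single-source single-sink equilibrium are static flows, called *thin flows with resetting*. Cominetti, Correa, and Larré [5] used them to construct equilibria phase by phase. Thin flows were recently reduced to linear exchange markets [4], and the number of phases can be infinite [13].

Sering and Skutella [16] extended the theory to several sources and sinks. In their model all particles wait in one line in front of the sources, and a share $d_t$ of *each particle* travels to sink $t$. The destinations are thus perfectly mixed by assumption.

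**Robustness of equilibria.** Cominetti, Correa, and Olver [6] proved that equilibria reach a steady state if the inflow rate is at most the network capacity. Olver, Sering, and Vargas Koch [14] removed this condition and deduced that arrival times are unique and depend continuously on the instance. They also proved that approximate equilibria and packet equilibria converge to Nash flows over time [15]. These results concern one source, one sink, and constant inflow. We are not aware of an error bound for irregular demand, or of a limit theorem for the fluctuations of Nash flows over time.

Such theorems are classical for queueing networks with prescribed routing rules; see, e.g., [10, 12]. We borrow two tools from that area: state space collapse via fluid limits [3], and oscillation inequalities for reflected paths [2, 7, 17]. We combine them with a potential function of the kind introduced in [6, 14].

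**Our contribution.** We let the destination depend on the particle. The discrepancy $\omega$ of a line-up is the largest deviation of its cumulative demands from their nominal values. We prove the following.

- In every network, all arrival times are within $O(1+\omega)$ of a fixed linear function. On a bounded range of particles that meets finitely many phases, they are within $O(\omega)$ of the arrival times for split particles (Theorem 8). Both bounds hold for every equilibrium of every measurable line-up.
- On such a range, the first-order error solves a reflection problem in each phase and jumps by a deterministic rule between phases (Theorem 9). Only the cumulative demands matter, although individual users switch queues on and off and use arcs that the split flow avoids.
- For independent random destinations, the rescaled error is tight, and each limit point solves this problem with Brownian input. The same holds in the long run, with no assumption on phases. We prove convergence in distribution for all demands outside finitely many hyperplanes, and for all positive demands if every node is a sink (Theorem 11).

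For the remaining critical instances we do not know whether the limit point is unique.

**Outline.** Section 2 describes the settings informally. Section 3 introduces the flow dynamics and the potential function. Section 4 treats a single phase, and Section 5 contains the main theorems.

## 2 Settings for Routing Games with Random Destinations

Cut the flow into consecutive *users* of mass $1/N$. Each user draws one destination, independently of the others, and draws sink $t$ with probability $d_t$. Users remain fluid, so they may spread over several fastest routes, and they know the flow ahead of them. There are two natural limits.

- With *many users*, we fix a range of particles and let $N\to\infty$.
- In the *long run*, we fix $N=1$ and look far back in the line.

This also covers one commodity with random arrivals. Attach a dummy sink directly to the source, and regard its users as empty time slots.

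The following example shows that the error need not average out. Take sources $s_1,s_2$ with inflow rate $1$ and sinks $t_1,t_2$ with demand $1/2$. The arcs are $s_1t_1$, $s_1t_2$, $s_2t_2$, each with capacity $2$ and transit time $0$. With split particles, particle $\phi$ reaches every node at time $\phi/2$.

With individual destinations, let $\Delta$ be the entrance time at $s_1$ minus that at $s_2$. A user bound for $t_1$ raises $\Delta$ by $1/N$. A user bound for $t_2$ lowers it by $1/N$, unless it is zero. Hence $\sqrt N\Delta$ converges to $|\beta|$ for a standard Brownian motion $\beta$. The two sinks are reached at times $(\phi\pm\Delta)/2$. So, despite equal demands, the users of $t_1$ lose about $\sqrt{\phi/(2\pi N)}$ on average, and those of $t_2$ gain as much. In particular, the order $N^{-1/2}$ cannot be improved.

## 3 Flow Dynamics

We use the networks of [16]. The directed graph $G=(V,E)$ has transit times $\tau_e\ge0$ and capacities $\nu_e>0$, and every cycle has positive transit time. Sources $s\in S^+$ have inflow rates $r_s>0$, and $r_v=0$ for all other nodes. Sinks $t\in S^-$ have demands $d_t>0$ that sum to one, and $d_v=0$ for all other nodes. A source may also be a sink. Every node is reachable from a source and can reach a sink. Throughout, an arc $e$ has tail $u$ and head $v$, we write $\nabla_ep=p_v-p_u$, and $\|\cdot\|$ is the maximum norm.

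**Flows over time.** An arc has in- and outflow rates $f_e^\pm$ with integrals $F_e^\pm$, and a queue $z_e(\theta)=F_e^+(\theta-\tau_e)-F_e^-(\theta)$. Its outflow rate is $\nu_e$ if $z_e(\theta)>0$, and $\min\{\nu_e,f_e^+(\theta-\tau_e)\}$ otherwise. Flow entering at time $\theta$ leaves at time $T_e(\theta)=\theta+\tau_e+z_e(\theta+\tau_e)/\nu_e$. Node $v$ *absorbs* flow at rate $r_v+f^-(\delta^-(v))-f^+(\delta^+(v))\ge 0$.

Particles are indexed by $\phi\ge0$. Of the particles in $[0,\phi]$, an amount $F_s(\phi)$ enters through source $s$. The functions $F_s$ are nondecreasing and unbounded, and they sum to $\phi$. The earliest arrival time, or *label*, $\ell_v(\phi)$ is the minimum of $T_e(\ell_u(\phi))$ over $e\in\delta^-(v)$ and, if $v$ is a source, of $F_v(\phi)/r_v$. Arcs attaining the minimum are *active* for $\phi$.

A *line-up* is a measurable function $a$ that assigns to each particle a probability vector on $S^-$. We put
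$$A(\phi)=\int_0^\phi a,\qquad W(\phi)=A(\phi)-\phi d,\qquad \omega(\phi)=\max_{\psi\le\phi}\|W(\psi)\|.$$
We assume that $A_t$ is unbounded for each sink $t$. This is no restriction on a bounded range of particles.

**Definition 1 (Nash flow over time with a line-up).** A flow over time together with $(F_s)_{s\in S^+}$ is a *Nash flow over time with line-up $a$* if:

1. $\ell_s=F_s/r_s$ for every source $s$;
2. for every arc $e$, almost every time $\theta$ with $f_e^+(\theta)>0$ equals $\ell_u(\phi)$ for some $\phi$ for which $e$ is active;
3. every node $v$ absorbs exactly $A_v(\phi)$ units of flow up to time $\ell_v(\phi)$, for all $\phi$.

The first two conditions are (N1) and (N2) of [16]. The flows constructed in [16, Section 5] satisfy the third with $a\equiv d$.

**Trajectories.** As in [9, 14], it is convenient to work with labels directly. Put $q_e=\nabla_e\ell-\tau_e$. A *trajectory* is a pair $(\ell,x)$ of locally Lipschitz functions on an interval that satisfies (T1) and (T2) almost everywhere and (T3) everywhere:

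- **(T1)** $\ell_v'\ge0$ and $r_v\ell'_v+x'(\delta^-(v))-x'(\delta^+(v))=a_v$ for all $v$.
- **(T2)** $0\le x'_e\le\min\{1,\nu_e\ell'_v\}$ for all $e$, with $x'_e=0$ if $q_e<0$ and $x'_e=\nu_e\ell'_v$ if $q_e>0$.
- **(T3)** Every node is reachable from a source along arcs with $q_e\ge0$.

We often omit $x$. Summing (T1) gives $\sum_v r_v\ell_v'=1$. Almost everywhere on $\{q_e=0\}$ we have $\nabla_e\ell'=0$. Following a path from (T3), we see that $\ell'_v\le1/\sigma$, where $\sigma$ is the least capacity or inflow rate. Dividing $\phi,\ell,x,A,\tau$ by a common positive number turns trajectories into trajectories.

**Lemma 2.** *The labels of the Nash flows over time with line-up $a$ are exactly the trajectories on $[0,\infty)$ for which $\ell_v(0)$ is the free-flow distance from $S^+$ to $v$.* [Proof in B.1.]

**Cone networks and thin flows.** Conditions (T1)–(T3) make sense for all $\tau_e\in[-\infty,\infty)$. In a *cone network*, every $\tau_e$ is $0$ or $-\infty$, and every node is reachable from a source. Arcs with $\tau_e=-\infty$ are *resetting*. A *perturbation* replaces the zeros by real numbers, and $\|\tau\|$ then refers to these numbers only. Cone networks arise in two ways.

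- The network $\mathcal N_\infty$ is $G$ with all transit times set to zero.
- The *cone at a point* $\ell(\phi_0)$ is obtained by deleting the arcs with $q_e(\phi_0)<0$ and making those with $q_e(\phi_0)>0$ resetting. For $G$ it is acyclic. As long as these strict signs persist, $\ell-\ell(\phi_0)$ is a trajectory of the cone.

A *thin flow* of a cone network for $d$ is a pair $(\lambda,y)$ such that $\phi\mapsto(\phi\lambda,\phi y)$ is a trajectory with $a\equiv d$, and $y$ has acyclic support. Put $U=\{v:\lambda_v>0\}$ and $Z=V\setminus U$. A node of $Z$ has no demand and carries no flow $y$. By (T2), its out-neighbors also lie in $Z$.

**Lemma 3.** *Every acyclic cone network has a thin flow for every probability vector on $S^-$. The network $\mathcal N_\infty$ has a thin flow for $d$, and its labels $\lambda^\infty$ are positive.* [Proof in B.2.]

From now on, a cone network is either acyclic or comes with a thin flow with $Z=\emptyset$. A trajectory whose line-up vanishes on $Z$ then sends no flow along arcs with head in $Z$, and its restriction to $U$ is a trajectory.

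For arcs inside $U$, let $\kappa_e=y_e/\lambda_v\in[0,\nu_e]$. Define the potential
$$P(p)=\sum_{e}\bigl(\nu_e(\nabla_ep)^+-\kappa_e\nabla_ep\bigr),$$
where the sum runs over the non-resetting arcs inside $U$. Every term is nonnegative. It penalizes a queue on an arc that $y$ does not saturate, and inactivity of an arc that $y$ uses.

**Lemma 4.** *Let $(\lambda,y)$ be a thin flow of a cone network for $d$, where some sinks may have demand zero. There is $c>0$ such that every trajectory with $a\equiv d$ satisfies:*

1. *$\frac{\mathrm d}{\mathrm d\phi}P(\ell)\le-c$ almost everywhere on $\{P(\ell)>0\}$;*
2. *if $\ell(0)=0$, then $\ell(\phi)=\phi\lambda$.*

This is a multi-terminal version of the convergence theorem of [14]. Our proof uses the inequality $1-z\le-\log z$, in the spirit of the convex programs for exchange markets discussed in [4]. [Proof in B.3.]

**Corollary 5.** *Every line-up admits a Nash flow over time. Its labels are unique if the line-up is piecewise constant. Let $\bar\ell$ denote the labels for $a\equiv d$. If the discrepancies of a sequence of line-ups tend to zero locally uniformly, then the labels of any corresponding Nash flows tend to $\bar\ell$ locally uniformly.*

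*Proof.* For a piecewise constant line-up, a trajectory can always be extended along a thin flow of its current cone. By Lemma 4 there is no other extension. The Lipschitz bound allows us to pass limit points, so there is a unique trajectory on $[0,\infty)$. The other claims follow by approximation and compactness (Lemma 12). ∎

The same argument gives uniqueness from any initial point in an acyclic cone network.

Put $\phi_0=0$. Let $\mathcal N_k$ be the cone at $\bar\ell(\phi_k)$, with thin flow labels $\lambda^k$. Let $\phi_{k+1}$ be the first later particle at which some $q_e$ with $q_e(\phi_k)\neq0$ vanishes, and $\phi_{k+1}=\infty$ if there is none. On the *phase* $[\phi_k,\phi_{k+1}]$, the function $\bar\ell$ is affine with slope $\lambda^k$. Let $\phi_\infty=\sup_k\phi_k$. This is infinite unless the phases accumulate.

## 4 Fluctuations within a Single Phase

Fix a cone network with a thin flow $(\lambda,y)$ for $d$, and put $\mu_v=r_v\lambda_v$. A *level arc* is a non-resetting arc inside $U$ with $\lambda_u=\lambda_v$. The *core* $K$ consists of the sources in $U$ and the heads of the arcs with $y_e>0$. It contains all sinks and the tails of these arcs.

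Let $\hat C$ be the cone of all $p\in\mathbb R^U$ such that, on every level arc,
$$\nabla_ep\le0\ \text{ if }y_e<\nu_e\lambda_v,\qquad \nabla_ep\ge0\ \text{ if }y_e>0 .$$
Let $C$ be its projection to $\mathbb R^K$ and let $H$ be the span of $C$. Denote by $n_i\in H$ the unit inner normals of the facets of $C$. On $\mathbb R^K$ define
$$B(h,p)=\sum_v\mu_vh_vp_v+\sum_{e:\,y_e>0}y_e\,h_v\,\nabla_ep .$$
This form is not symmetric in general. By flow conservation,
$$B(h,h)=\tfrac12\sum_{e:\,y_e>0}y_e(\nabla_eh)^2+\tfrac12\sum_v(\mu_v+d_v)h_v^2 .$$
Every core node is joined to a source by arcs with $y_e>0$, so $B$ is positive definite. Define $M\colon H\to H$ by $\langle Mh,p\rangle=B(h,p)$, and let $\Pi$ be the orthogonal projection of $\mathbb R^K$ onto $H$.

**Definition 6 (Response).** Let $W$ be continuous, with values supported on $S^-$ and summing to zero. A continuous function $X\colon[0,T]\to\mathbb R^V$ is a *response* to $W$ if:

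- **(R1)** $X_v$ is constant for $v\in Z$.
- **(R2)** The function $g=(X_v/\lambda_v)_{v\in K}$ stays in $C$, and
$$M\bigl(g(\phi)-g(0)\bigr)=\Pi\bigl(W(\phi)-W(0)\bigr)+\sum_iY_i(\phi)\,n_i .$$
Here each $Y_i$ is continuous and nondecreasing, starts at zero, and is constant on intervals on which $\langle n_i,g\rangle>0$.
- **(R3)** For $v\in U\setminus K$, we have $X_v=\min_u X_u$. The minimum runs over all $u\in K$ from which $v$ can be reached by a path of level arcs with no other core node.

Condition (R2) is a Skorokhod problem in $C$ with reflection directions $M^{-1}n_i$. Informally, a reflection occurs when flow moves to an unused arc that has become competitive, or when a saturated arc runs idle.

**Proposition 7.** *Fix a cone network with a thin flow $(\lambda,y)$ for $d$.*

1. *There is a constant $c$ such that every trajectory on $[0,T]$, for any perturbation and any line-up, satisfies*
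$$\max_{\phi\le T}\|\ell(\phi)-\phi\lambda\|\le c\,\bigl(\|\ell(0)\|+\|\tau\|+\omega(T)\bigr).$$
*The constant does not depend on $T$.*
2. *Let $\varepsilon_n\to0$, and let $T_n\le T$ tend to $T>0$. Let $\ell^n$ be trajectories on $[0,T_n]$ with $\|\ell^n(0)\|=O(\varepsilon_n)$ and $\|\tau^n\|=o(\varepsilon_n)$. Suppose that $W^n/\varepsilon_n$ converges uniformly to a continuous function $W$. Then there are a constant $L$ and a response $X$ to $W$ such that, along a subsequence,*
$$\max_{L\varepsilon_n\le\phi\le T_n}\Bigl\|\frac{\ell^n(\phi)-\phi\lambda}{\varepsilon_n}-X(\phi)\Bigr\|\to0 .$$

The derivative $\ell'$ need not be close to $\lambda$ anywhere, so we cannot linearize the thin flow equations. Instead, Lemma 4 forces the potential to vanish on the scale of the error. Flow conservation then turns into an approximate form of (R2). [Proof in B.4.]

## 5 Stability and Limit Theorems

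**Arbitrary line-ups.** We first bound the error.

**Theorem 8.** *Let $\ell$ be the labels of any Nash flow over time with any line-up.*

1. *For all $\phi$, we have $\|\ell(\phi)-\phi\lambda^\infty\|\le c\,(1+\omega(\phi))$.*
2. *For $T<\phi_\infty$, we have $\max_{\phi\le T}\|\ell(\phi)-\bar\ell(\phi)\|\le c_T\,\omega(T)$.*

*The constants depend only on the network and on $d$, and $c_T$ also depends on $T$.*

*Proof.* The first part is Proposition 7(1), since $G$ is a perturbation of $\mathcal N_\infty$.

For the second part, we may assume that $\omega=\omega(T)$ is small, because the labels are bounded on $[0,T]$. Suppose that the error is $O(\omega)$ up to $\phi_k<T$, and put $b=\min\{\phi_{k+1},T\}$. Consider the arcs for which $\bar\ell$ has $q_e(\phi_k)\ne0$. Along $\bar\ell$, they satisfy $|q_e(\phi)|\ge c'(b-\phi)$ on $[\phi_k,b]$ for some $c'>0$.

As long as these arcs have the same signs along $\ell$, the function $\ell-\bar\ell(\phi_k)$ is a trajectory of $\mathcal N_k$. Proposition 7(1) then keeps the error at $O(\omega)$. Hence the signs persist until $b-O(\omega)$. On the remaining interval, the Lipschitz bound adds $O(\omega)$. Induction on $k$ finishes the proof. ∎

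For instance, a line-up of unit-mass users with bounded discrepancy, such as a periodic one with the right shares, changes all arrival times by a bounded amount. For $N$ random users per unit, Doob's inequality gives $\mathbb E\,\omega(T)=O(N^{-1/2})$. So the expected maximal error on $[0,T]$ is $O(N^{-1/2})$ for every $T<\phi_\infty$.

**Phase changes.** Let $k\ge1$. Suppose that $\mathcal N_k$ has a trajectory $\hat\ell$ on $\mathbb R$ with $a\equiv d$ such that
$$\hat\ell(\psi)=\psi\lambda^{k-1}+\xi\ \text{ for }\psi\ll0,\qquad \hat\ell(\psi)=\psi\lambda^{k}+\xi'\ \text{ for }\psi\gg0 .$$
By uniqueness, $\xi$ determines $\xi'$, and we write $\xi'=\Psi_k(\xi)$. The partial map $\Psi_k$ is positively homogeneous. It is Borel, since its graph is $\sigma$-compact by Lemma 12.

Fix a thin flow in each $\mathcal N_k$, and let $\Omega=[0,\phi_\infty)\setminus\{\phi_1,\phi_2,\dots\}$. A function $X$ on $\Omega$ is a *linearized solution* for $W$ if:

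- $X(0)=0$;
- on each phase, extended by one-sided limits, it is a response to $W$ in $\mathcal N_k$;
- $X(\phi_k+)=\Psi_k(X(\phi_k-))$ for all $k\ge 1$.

On an unbounded phase, the second condition refers to all compact subintervals.

**Theorem 9.** *Let $\varepsilon_n\to0$, and consider line-ups such that $W^n/\varepsilon_n\to W$ locally uniformly. Let $\ell^n$ be the labels of any corresponding Nash flows over time. Then a subsequence of $(\ell^n-\bar\ell)/\varepsilon_n$ converges, locally uniformly on $\Omega$, to a linearized solution for $W$.*

Inside the phases this is Proposition 7. The jump rule follows by magnifying a window of length $O(\varepsilon_n)$ around $\phi_k$. [Proof in B.5.]

**Random destinations.** Call $d$ *regular* if the thin flow labels are an affine function of the demands near $d$, both in $\mathcal N_\infty$ and in each of the finitely many acyclic cone networks on subgraphs of $G$.

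**Lemma 10.** *The non-regular demand vectors lie in finitely many hyperplanes of the simplex. Let $d$ be regular, and let $\Lambda$ be the derivative of the thin flow labels at $d$ in one of these cone networks. Then every response in that network satisfies $X(\phi)=X(0)+\Lambda(W(\phi)-W(0))$.* [Proof in B.6.]

Let $\ell^N$ be the labels for the random line-up of Section 2. They are unique by Corollary 5. Define
$$X^N=\sqrt N\,(\ell^N-\bar\ell)\ \text{ on }\Omega\qquad\text{(many users)},$$
$$X^N(\phi)=\frac{\ell^1(N\phi)-N\phi\lambda^\infty}{\sqrt N}\ \text{ on }[0,\infty)\qquad\text{(long run)}.$$
In the long run, we regard $[0,\infty)$ as one phase with cone network $\mathcal N_\infty$. Let $\Sigma=\operatorname{diag}(d)-dd^\top$.

**Theorem 11.** *In both settings, $(X^N)$ is tight with respect to locally uniform convergence. Every limit point is a linearized solution for a Brownian motion with covariance $\Sigma$. The whole sequence converges in distribution in each of the following cases.*

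1. *The demand vector $d$ is regular. The limit then has Brownian increments with covariance $\Lambda\Sigma\Lambda^\top$ in each phase, where $\Lambda$ belongs to that phase.*
2. *In each phase, every vector in $H$ that is constant on the sinks is constant. This holds, for every $d$, if all nodes are sinks.*

[Proof in B.7.]

In particular, in every network with regular demands, $(\ell^1(\phi)-\phi\lambda^\infty)/\sqrt\phi$ converges to a centered Gaussian vector. The example of Section 2 falls under the second case. Its cone has one facet, and its limit is not Gaussian.

## 6 Conclusion and Outlook

Splitting particles according to the demands is the law of large numbers for users with individual destinations. Before the phases accumulate, and in the long run, the thin flows also govern the next term of the expansion.

Two questions remain. First, we have no rate for many users beyond an accumulation point of phases. Second, we do not know whether $X^N$ converges when neither condition of Theorem 11 holds. The noise is then degenerate, and Skorokhod problems with oblique reflection can have several solutions [1, 2]. An answer would have to use more of the network structure than positive definiteness of $B$.

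## A Additional Lemmas

### A.1 Compactness of trajectories

**Lemma 12.** *Consider trajectories on a compact interval with bounded initial values. Suppose that their transit times converge, and that their cumulative line-ups converge uniformly. Then a subsequence converges uniformly to a trajectory for the limit data.*

*Proof.* The Lipschitz bounds and the Arzelà–Ascoli theorem give a convergent subsequence. Condition (T1) and the inequalities in (T2) are linear conditions on increments, so they pass to the limit. If the limit has $q_e\ne0$ on a compact interval, the approximating trajectories eventually have the same sign there. This gives the rest of (T2). Condition (T3) is closed, since there are finitely many paths. ∎

### A.2 An oscillation inequality

The next lemma is of a known type [2, 7, 17]. We include the proof for our setting.

**Lemma 13.** *Let $h$ and $w$ be continuous $H$-valued functions on a compact interval, and let $\delta\ge0$. Suppose that $Mh=w+\sum_iY_in_i$ with continuous nondecreasing $Y_i$. Suppose also that $\langle n_i,h\rangle\ge-\delta$, and that $Y_i$ is constant on intervals on which $\langle n_i,h\rangle>\delta$. Then*
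$$\operatorname{osc}h+\sum_i\operatorname{osc}Y_i\le c\,(\operatorname{osc}w+\delta),$$
*where $c$ depends only on $M$ and $C$, and oscillations are measured in the Euclidean norm.*

*Proof.* Let $I$ be a nonempty set of facets, and put $R_{ij}=\langle n_i,M^{-1}n_j\rangle$ for $i,j\in I$. Since $C$ has interior in $H$, no nontrivial nonnegative combination of the $n_i$ vanishes. Hence $z^\top Rz>0$ for all nonzero $z\ge0$. By Ville's theorem of the alternative, some positive combination $\eta$ of the $n_i$, $i\in I$, satisfies
$$\langle\eta,M^{-1}n_j\rangle\ge1\qquad\text{for all }j\in I.\tag{1}$$

We use induction on the set $I$ of indices for which $Y_i$ is not constant. The case $I=\emptyset$ is clear. Let $c'$ be a constant that works for all proper subsets of $I$. Put $\alpha=\operatorname{osc}w+\delta$, which we may assume positive.

Suppose that $\langle n_i,h\rangle\ge(c'+2)\alpha$ at some point, for some $i\in I$. From then on, $h$ moves by at most $c'\alpha$ as long as $\langle n_i,h\rangle>\delta$. So this inequality never fails, and the inductive bound holds on the whole remaining interval.

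Before the first such point, $|\langle n_i,h\rangle|\le(c'+2)\alpha$ for all $i\in I$. Apply $\langle\eta,M^{-1}\,\cdot\,\rangle$ to the equation for $Mh$. By (1), the total increase of the $Y_j$ on this part is $O(\alpha)$. The equation then bounds the oscillation of $h$ as well. ∎

## B Proofs

### B.1 Proof of Lemma 2

By [16, Lemma 2], the first two conditions of Definition 1 are equivalent to $F_e^+(\ell_u)=F_e^-(\ell_v)$ for all arcs and $F_s=r_s\ell_s$ for all sources. The proof given there treats each arc and source separately and does not use the number of sinks.

Given a Nash flow, put $x_e=F_e^+(\ell_u)$. The third condition gives (T1), and $f_e^-\le\nu_e$ gives $x'_e\le\nu_e\ell'_v$. If $q_e(\phi)>0$, the queue is nonempty on $(\ell_u(\phi)+\tau_e,\ell_v(\phi))$, so $x'_e=\nu_e\ell_v'$. If $q_e(\phi)<0$, then for $\psi$ slightly larger than $\phi$,
$$x_e(\psi)\le F_e^+(\ell_v(\psi)-\tau_e)\le x_e(\phi).$$
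Thus $x'$ is a flow of value one on the acyclic graph of arcs with $q_e\ge 0$, and $x'_e\le1$. Active arcs have $q_e\ge0$, which gives (T3). Particle $0$ meets no queue on a shortest path, which gives the initial labels.

Conversely, take a trajectory with these initial labels and $x(0)=0$. All labels are unbounded. For sinks this follows from (T1) and (T2). If $\ell_u$ were bounded and $\ell_v$ unbounded, then $x_e$ would be bounded by (T1) and unbounded by (T2).

Both $x'_e/\ell'_u$ and $x'_e/\ell'_v$ are bounded. Hence $F_e^+(\ell_u)=x_e=F_e^-(\ell_v)$ defines nondecreasing Lipschitz functions $F_e^\pm$, which we set to zero before $\ell_u(0)$ and $\ell_v(0)$, respectively. Put $F_s=r_s\ell_s$.

We check the queue dynamics at $\theta=\ell_v(\phi)$. If $q_e(\phi)\ge0$, then $z_e(\theta)\ge0$ by monotonicity of $F_e^+$. If $q_e(\phi)<0$, then $x_e$ has been constant since the last zero of $q_e$, or since $0$, and again $z_e(\theta)\ge0$. If $z_e(\theta)>0$, then $q_e(\phi)>0$, so the outflow rate is $\nu_e$ almost everywhere on $\{z_e>0\}$. Almost everywhere on $\{z_e=0\}$, it equals $f_e^+(\theta-\tau_e)$ and is at most $\nu_e$.

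Every time in $(\ell_u(\phi)+\tau_e,\ell_v(\phi))$ equals $\ell_v(\psi)$ for some $\psi<\phi$ with $q_e(\psi)>0$. It follows that $z_e(\ell_u+\tau_e)=\nu_eq_e^+$, and therefore $T_e(\ell_u)=\max\{\ell_v,\ell_u+\tau_e\}$. By (T3), the $\ell_v$ are the earliest arrival times. Finally, (T1) gives the third condition of Definition 1. ∎

### B.2 Proof of Lemma 3

In the acyclic case, add a super sink and join each sink $t$ with $d_t>0$ to it by a resetting arc of capacity $d_t$. By [16, Theorem 5], an acyclic network with one sink, in which every node is reachable from a source, has a thin flow with resetting for any set of resetting arcs. The conditions (TF1)–(TF4) of [16] imply (T1)–(T3) for the resulting linear trajectory. The flows on the new arcs are proportional to their capacities and sum to one, so they equal the demands.

For $\mathcal N_\infty$ we use the sparsest cut recursion of [11]. Take a largest nonempty set $S$ that maximizes
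$$\frac{d(S)}{r(S)+\nu(\delta^-(S))},$$
and let $\lambda_S$ be the maximum. By the max-flow min-cut theorem, the demands can be met by a flow with arc capacities $\lambda_S\nu$ and supplies at most $\lambda_Sr$. It saturates $\delta^-(S)$ and the sources in $S$, and it avoids $\delta^+(S)$.

Keep this flow on all arcs with an end in $S$, and give the nodes of $S$ the label $\lambda_S$. Add the flow on each arc of $\delta^-(S)$ to the demand of its tail, and recurse on $G-S$. By maximality of $S$, every nonempty set in $G-S$ has a positive denominator and a ratio below $\lambda_S$. So all nodes remain reachable, later labels are smaller, and (T3) holds.

Labels are constant on flow-carrying cycles, so such cycles can be cancelled. Then $y\le1$, and we have a thin flow. The set $Z$ is closed under outgoing arcs and contains no sink, so it is empty. ∎

### B.3 Proof of Lemma 4

We first work on $U$. Consider a point $p$ that satisfies (T3). A *direction at $p$* is a pair $(\ell',x')$ that satisfies (T1) and (T2) with $a=d$, and has $\nabla_e\ell'=0$ whenever $q_e=0$. Almost everywhere, the derivative of a trajectory is a direction.

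Write $x'_e=k_e\ell'_v$ with $k_e\in[0,\nu_e]$, where $k_e=\nu_e$ if $q_e>0$ and $k_e=0$ if $q_e<0$. On resetting arcs, $k_e=\kappa_e=\nu_e$. The potential and its slope are
$$P(p)=\sum_e(k_e-\kappa_e)\nabla_ep,\qquad \dot P=\sum_e(k_e-\kappa_e)\nabla_e\ell'.$$
Put $\gamma_v=\ell'_v/\lambda_v$ and $b_e=k_e\lambda_v$, so that $x'_e=b_e\gamma_v$. Since $\nabla_e\ell'=\lambda_v\nabla_e\gamma+\gamma_u\nabla_e\lambda$,
$$\dot P=\sum_e(b_e-y_e)\nabla_e\gamma+\sum_e\gamma_u(k_e-\kappa_e)\nabla_e\lambda .\tag{2}$$
Every term of the second sum is nonpositive, by (T2) for the thin flow.

If $x'_e>0$, then $\gamma_u,\gamma_v>0$, and
$$b_e\nabla_e\gamma=x'_e(1-\gamma_u/\gamma_v)\le x'_e\nabla_e\log\gamma .$$
If $x'_e=0$, then $b_e\nabla_e\gamma=-b_e\gamma_u\le0$. A node with $\gamma_v=0$ has no demand and no incident flow $x'$. With $\mu_v=r_v\lambda_v$, flow conservation for $x'$ and $y$ yields
$$\dot P\le\sum_{v:\gamma_v>0}(d_v-\mu_v\gamma_v)\log\gamma_v-\sum_v(d_v-\mu_v)\gamma_v .$$
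Since $\sum_v d_v=\sum_v\mu_v=1$, the right-hand side equals
$$-\sum_{v:d_v>0}d_v(\gamma_v-1-\log\gamma_v)-\sum_v\mu_v(\gamma_v\log\gamma_v-\gamma_v+1)\le0 .$$

**The case of equality.** Suppose that $\dot P=0$. Then $\gamma=1$ at the sources, $\gamma_u=\gamma_v$ if $x'_e>0$, and $b_e\gamma_u=0$ if $x'_e=0$.

We claim that $\gamma>0$. Follow a path from (T3) and assume $\gamma_u>0$. If $q_e=0$, then $\ell'_v=\ell'_u>0$. If $q_e>0$, then $b_e\gamma_u>0$, so $x'_e>0$ and $\gamma_v=\gamma_u$. This proves the claim.

Thus $b$ arises from $x'$ by dividing each component of its support by a constant, which is one if the component contains a source. Components without a source are circulations. So $b-y$ is a circulation. By (2) it is supported on arcs with $\lambda_u=\lambda_v$. Hence $k-\kappa$ is a circulation as well, and $P(p)=0$.

**Part 1.** We have shown that $\dot P<0$ for all directions at $p$ if $P(p)>0$. The set of directions is compact, and $\dot P$ is a linear function on it. Both depend only on the signs of the $q_e$. There are finitely many sign patterns, so $\dot P\le-c$.

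**Part 2.** By Part 1, $P(\ell)\equiv0$, so the case of equality holds almost everywhere. Consider an arc with $y_e>0$. If $x'_e>0$, then $\gamma_u=\gamma_v$. Otherwise $k_e=0<\kappa_e$. Then $\lambda_u=\lambda_v$ by (2), and $q_e=0$ because $P(\ell)=0$, so again $\gamma_u=\gamma_v$. Therefore $\ell=\phi\lambda$ on the core $K$.

Arcs with head in $U\setminus K$ are non-resetting and have $\kappa_e=0$, so they satisfy $q_e\le0$. By (T3), the label of a node in $U\setminus K$ is the least label of a core node that reaches it without passing another core node. The same formula holds for $\phi\lambda$.

Finally, take $v\in Z$ in topological order. If $v$ is a source or the head of a resetting arc, then $\ell'_v=0$, as no flow passes through $v$. Otherwise, (T3) for the thin flow gives an arc $uv$ with $u\in Z$, where $\ell_u\equiv0$. Whenever $\ell_v>0$, this arc has $q_e>0$ and no flow, so $\ell'_v=0$. In both cases $\ell_v\equiv0$. ∎

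### B.4 Proof of Proposition 7

We first study trajectories $\ell^n$ on $[0,T_n]$ under the following assumptions: $\|\tau^n\|\to0$, $\|\ell^n-\phi\lambda\|\le R$ for a fixed $R$, and the oscillation of $W^n$ on intervals of length one tends to zero uniformly. The lengths $T_n$ may be unbounded.

**Step 1: The potential vanishes.** There is $L_0$ such that, for large $n$ and $\phi\ge L_0$, every non-resetting arc with $\lambda_u\ne\lambda_v$ has $q_e$ of the same sign as $\nabla_e\lambda$. Let $\mathcal N^\circ$ be the cone network on $U$ in which such arcs are made resetting if $\nabla_e\lambda>0$ and are deleted otherwise. Its non-resetting arcs are the level arcs, and $(\lambda,y)$ is a thin flow of it. From $L_0$ on, $\ell^n|_U$ is a trajectory of a perturbation of $\mathcal N^\circ$.

The potential $P^\circ$ of $\mathcal N^\circ$ is invariant under adding multiples of $\lambda$. Hence $P^\circ(\ell^n)\le R'$ for a constant $R'$. Put $L_1=R'/c$, with $c$ from Lemma 4 for $\mathcal N^\circ$.

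Take any windows $[\psi_n,\psi_n+L_1]\subseteq[L_0,T_n]$. By Lemma 12, a subsequence of $\ell^n(\psi_n+\cdot)-\psi_n\lambda$ converges on $U$ to a trajectory of $\mathcal N^\circ$ with $a\equiv d$. By Lemma 4, its potential is zero at the end of the window. With $L=L_0+L_1$, we conclude that
$$\delta_n:=\|\tau^n\|+\sup_{L\le\phi\le T_n}P^\circ(\ell^n(\phi))\to0,$$
where an empty supremum is zero. Steps 2 and 3 concern $\phi\in[L,T_n]$, and we drop the superscript $n$.

**Step 2: The core.** Put $g_v=(\ell_v-\phi\lambda_v)/\lambda_v$ for $v\in U$, and $j_e=x'_e-\kappa_e\ell'_v$. Then $j_e=0$ except on level arcs, and $x'_e-y_e=j_e+y_eg'_v$. Subtract (T1) for the thin flow from (T1) for $\ell$, multiply by $p_v$, and sum over $v$. For every $p\in\mathbb R^U$ this gives
$$B(g',p)=\langle W',p\rangle+\zeta(p),\qquad\text{where }\zeta(p)=-\sum_ej_e\nabla_ep .\tag{3}$$
In particular, $\zeta(p)$ depends only on $p|_K$.

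If $j_e>0$, then $\kappa_e<\nu_e$ and $q_e\ge0$. If $j_e<0$, then $\kappa_e>0$ and $q_e\le0$. Therefore $\zeta\ge0$ on $\hat C$. By Step 1, $g$ violates the inequalities of $\hat C$ by $O(\delta_n)$ at most. It follows that $|\nabla_eg|=O(\delta_n)$ whenever $j_e\ne0$.

Hoffman's bound [8] says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its constraints. So there is $\tilde g\in\hat C$ with $\|\tilde g-g\|=O(\delta_n)$ and $\nabla_e\tilde g=0$ whenever $j_e\neq0$. Then $\zeta(\tilde g)=0$. By Farkas' lemma, $\zeta|_H$ is a nonnegative combination of the normals of those facets of $C$ that contain $\tilde g|_K$.

Choose the coefficients measurably, and let $Y_i$ be their integrals from $L$. The function $h=\Pi(g|_K)$ is within $O(\delta_n)$ of $g|_K$. Integrating (3), we obtain
$$M\bigl(h(\phi)-h(L)\bigr)=\Pi\bigl(W(\phi)-W(L)\bigr)+O(\delta_n)+\sum_iY_i(\phi)\,n_i .\tag{4}$$
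The error term is continuous, and its bound is uniform in $\phi$. Moreover, $\langle n_i,h\rangle\ge-O(\delta_n)$, and $Y_i$ increases only where $\langle n_i,h\rangle\le O(\delta_n)$. So Lemma 13 applies on every subinterval, with $\delta=O(\delta_n)$.

**Step 3: The other nodes.** Let $v\in U\setminus K$. Level arcs with head outside $K$ have $\kappa_e=0$, so they satisfy $\nabla_eg\le O(\delta_n)$. Now take a path to $v$ from (T3). After its last core node, all arcs have $y_e=0$ and $q_e\ge0$. They are thus level arcs with $\nabla_eg\ge-O(\delta_n)$. Hence (R3) holds for $\ell-\phi\lambda$ up to an error $O(\delta_n)$.

Let $v\in Z$, and take a path to $v$ from (T3). Its maximal final segment with $q_e=0$ lies in $Z$, because non-resetting arcs from $U$ to $Z$ have $q_e<0$. The segment starts at a source or at the head of an arc with $q_e>0$. No flow passes through that node, so its label has derivative zero. Hence $\ell'_v=0$ almost everywhere.

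**Part 1.** Suppose that no constant works. After rescaling, there are trajectories with
$$\max_{\phi\le T_n}\|\ell^n(\phi)-\phi\lambda\|=1,\qquad \|\ell^n(0)\|+\|\tau^n\|+\omega^n(T_n)\to0 .$$
They satisfy our assumptions with $R=1$. On $[0,\min\{L,T_n\}]$, the error tends to zero by Lemma 12 and Lemma 4(2). On $[L,T_n]$, its oscillation tends to zero by (4), Lemma 13, and Step 3. This is a contradiction.

**Part 2.** Rescale the $n$-th trajectory by $1/\varepsilon_n$. By Part 1 and the uniform continuity of $W$, our assumptions hold. View the resulting functions $h^n$ and $Y^n_i$ in the original parameter $\phi\in[L\varepsilon_n,T_n]$, and extend them as constants to $[0,T]$. They satisfy (4) with input $W^n/\varepsilon_n$.

By Lemma 13 they are bounded and asymptotically equicontinuous, so a subsequence converges uniformly. The limit lies in $C$ and satisfies the equation in (R2). If $\langle n_i,g\rangle>0$ on a compact interval, then $Y_i^n$ is eventually constant there, and so is $Y_i$. Step 3 gives (R1) and (R3), after passing to a further subsequence on which the constants on $Z$ converge. ∎

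### B.5 Proof of Theorem 9

Put $X^n=(\ell^n-\bar\ell)/\varepsilon_n$. By Theorem 8, these functions are locally bounded on $[0,\phi_\infty)$, uniformly in $n$. The proof of that theorem shows that $\ell^n-\bar\ell(\phi_k)$ is a trajectory of $\mathcal N_k$ on $[\phi_k,\phi_{k+1}-O(\varepsilon_n)]$. If the phase is unbounded, this holds eventually on each compact subinterval.

Apply Proposition 7(2) to each phase and take a diagonal subsequence. We obtain a response $X$ on each phase. The convergence is uniform outside neighborhoods of size $O(\varepsilon_n)$ of the endpoints. For small $\phi$, Proposition 7(1) gives $\|X^n(\phi)\|\le c\,\omega^n(\phi)/\varepsilon_n$. Hence $X(0)=0$, and the convergence is also uniform near zero.

For $k\ge1$, consider
$$\hat\ell^n(\psi)=\frac{\ell^n(\phi_k+\varepsilon_n\psi)-\bar\ell(\phi_k)}{\varepsilon_n}.$$
On every compact interval, these functions are eventually bounded trajectories of $\mathcal N_k$. Their cumulative line-ups converge to $\psi d$, because $W$ is continuous. By Lemma 12, a subsequence converges to a trajectory $\hat\ell$ on $\mathbb R$ with $a\equiv d$.

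For every sufficiently negative $\psi$,
$$\hat\ell^n(\psi)=\psi\lambda^{k-1}+X^n(\phi_k+\varepsilon_n\psi)\to\psi\lambda^{k-1}+X(\phi_k-).$$
Likewise, $\hat\ell(\psi)=\psi\lambda^k+X(\phi_k+)$ for every sufficiently large $\psi$. Thus $X(\phi_k+)=\Psi_k(X(\phi_k-))$. ∎

### B.6 Proof of Lemma 10

In a fixed cone network, the triples $(d,\lambda,y)$ that form a thin flow are a finite union of polytopes. By Lemma 4, $d$ determines $\lambda$. So $\lambda$ is affine on the projection of each polytope to the simplex. These projections cover all positive demand vectors, and their boundaries lie in finitely many hyperplanes. This proves the first claim.

Let $w$ be supported on the sinks with sum zero. For small $\varepsilon$, the constant line-up $d+\varepsilon w$ has the trajectory $\phi(\lambda+\varepsilon\Lambda w)$. By Proposition 7(2), $\phi\Lambda w$ is a response to $\phi w$. Using this for both $w$ and $-w$, we find:

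- $\Lambda w$ vanishes on $Z$.
- The vector $g^w=((\Lambda w)_v/\lambda_v)_{v\in K}$ lies in $C\cap(-C)$, so it is orthogonal to all $n_i$.
- Both $Mg^w-\Pi w$ and its negative are nonnegative on $C$, so $Mg^w=\Pi w$.
- All nodes $u$ in the minimum of (R3) satisfy $(\Lambda w)_u=(\Lambda w)_v$.

Consequently, if $X$ is a response to $W$, then $X-\Lambda W$ is a response to zero. By Lemma 13 with $\delta=0$, it is constant. ∎

### B.7 Proof of Theorem 11

**Limit points.** By Donsker's theorem, $\sqrt N\,W^N$ converges in distribution to a Brownian motion $W$ with covariance $\Sigma$. With many users, Theorem 9 applies with $\varepsilon_N=N^{-1/2}$.

In the long run, $\ell^1(N\phi)/N$ is a trajectory of $\mathcal N_\infty$ with perturbation $\tau/N=o(\varepsilon_N)$. Its line-up has the law of the line-up with $N$ users per unit. So Proposition 7 yields the conclusion of Theorem 9 here as well, with Part 1 controlling a neighborhood of zero.

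In both settings, $X^N$ is a function of its input $\sqrt N\,W^N$. Whenever $N\to\infty$ and the inputs stay in a compact set, the outputs have a convergent subsequence. Tightness of the inputs therefore gives tightness of the pairs. By Skorokhod's representation theorem, each limit point $(X,W)$ is almost surely a linearized solution together with its input.

**Case 1.** By Lemma 10, $W$ determines the linearized solution, phase by phase. Hence the limit point is unique.

**Case 2.** We use the following theorem of Dai and Williams [7, Theorem 1.3]. Consider a convex polyhedron with nonempty interior, inner facet normals $n_i$, and reflection directions $v_i$. Suppose that for every nonempty set $I$ of facets:

- some positive combination of the $v_i$, $i\in I$, has positive inner product with each $n_i$, $i\in I$;
- the same holds with the roles of the $n_i$ and $v_i$ exchanged.

Fix a starting point and a nondegenerate covariance. Consider continuous adapted processes in the polyhedron that equal a Brownian motion of the filtration, with this starting point and covariance, plus $\sum_iY_iv_i$. Here each $Y_i$ is continuous, adapted, and nondecreasing, starts at zero, and increases only on facet $i$. Then all these processes have the same law.

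Fix a phase. The cone $C$ is invariant under adding constant vectors. Taking the inner product of (R2) with the all-ones vector shows that $\sum_v\mu_vg_v$ is constant. After subtracting a constant vector, $g$ thus lives in
$$H_0=\Bigl\{h\in H:\sum_v\mu_vh_v=0\Bigr\}.$$
We restrict $C$, $B$, and (R2) to $H_0$, and keep the notation. The variance of $\langle W(1),p\rangle$ is the variance of $p_t$ for a random sink $t$. By assumption it is positive for all nonzero $p\in H_0$, so the driving Brownian motion $M^{-1}\Pi W$ is nondegenerate. For $v_i=M^{-1}n_i$, the two geometric conditions follow from (1), applied to $M$ and to $M^\top$.

It remains to check adaptedness. The labels up to a given particle depend only on the users up to that particle. Independence of later users passes to the limit, so $W$ is a Brownian motion for the filtration generated by $(X,W)$. By (R2), the process $\sum_iY_in_i$ is adapted, continuous, and of bounded variation. Its density with respect to its variation, computed from the left, is predictable. Almost everywhere, this density is a nonnegative combination of the normals of the facets containing $g$. Choosing the coefficients of least norm and integrating them gives adapted $Y_i$.

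Hence the conditional law of $g$ on the phase, given the past, is determined by its initial value. Conditions (R1) and (R3) determine the other coordinates, and the Borel map $\Psi_k$ determines the next initial value. By induction over the phases, all limit points have the same law. ∎
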